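\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\mn}[1]{\mathsf{#1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Un}{\mathbin{\mathcal{U}}}
\newcommand{\Si}{\mathbin{\mathcal{S}}}
\newcommand{\Fd}{\Diamond^{+}}
\newcommand{\Pd}{\Diamond^{-}}
\newcommand{\Fb}{{\boxplus}}
\newcommand{\Pb}{{\boxminus}}
\newcommand{\nx}{{\oplus}}
\newcommand{\pv}{{\ominus}}
\newcommand{\pts}{\mn{pts}}
\newcommand{\At}{\mn{At}}
\newcommand{\cl}{\mn{cl}}
\newcommand{\NC}{\ensuremath{\mathrm{NC}^1}}
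\newcommand{\PTime}{\textup{\textsc{PTime}}}
\newcommand{\PSpace}{\textup{\textsc{PSpace}}}
\newcommand{\ExpTime}{\textup{\textsc{ExpTime}}}
\newcommand{\NExpTime}{\textup{\textsc{NExpTime}}}
\newcommand{\coNExpTime}{\textup{co\textsc{NExpTime}}}
\newcommand{\ExpSpace}{\textup{\textsc{ExpSpace}}}
\newcommand{\coNP}{\textup{coNP}}
\allowdisplaybreaks

\title{The Complexity of Interval-Based and Pointwise Repairs in DatalogMTL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal data that contradicts a DatalogMTL program can be repaired by deleting facts ($s$-repairs), shrinking their intervals ($i$-repairs), or deleting single timepoints ($p$-repairs). Bienvenu, Bourgaux, and Khodadaditaghanaki proved that, for propositional programs over the integers, the brave, CQA, and intersection semantics based on $s$-repairs are \NC-complete in data complexity. We extend this result to $i$- and $p$-repairs, with unbounded intervals allowed. For arbitrary programs and bounded datasets over the integers, we replace their \ExpSpace{} bound for $p$-repairs by tight bounds: the brave and intersection semantics are \PSpace-complete, and CQA is \coNExpTime-complete. We also answer their question on the existence of $i$- and $p$-repairs and conflicts. All four problems are decidable over the integers. Over the rationals, the two interval-based problems are decidable and the two pointwise problems are not.
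\end{abstract}

\section{Introduction}

DatalogMTL \cite{Brandt18} is a rule language for data in which every fact carries a time interval. Its rules use metric temporal operators to derive new facts and to forbid certain patterns. A single forbidden pattern in the data makes every query true under the classical semantics. The usual remedy is to query the \emph{repairs} of the data, that is, its maximal consistent parts. One may accept the answers that hold in some repair (brave semantics \cite{BR13}), in all repairs (consistent query answering, or CQA \cite{ABC99}), or in the intersection of the repairs \cite{Lembo10}. Bourgaux et al.~\cite{BKT19} studied these semantics for temporal queries over atemporal ontologies.

Bienvenu, Bourgaux, and Khodadaditaghanaki \cite{BBK25} brought this approach to DatalogMTL. They distinguish $s$-repairs, which keep or drop whole facts, $i$-repairs, which may keep a subinterval of a fact, and $p$-repairs, which may keep any set of its timepoints. Each kind has a matching notion of conflict. Their central tractability result concerns propositional programs over $\Z$, for which all three $s$-repair semantics are \NC-complete in data complexity. Much less is known about the finer repairs. For $p$-repairs, they obtain an \ExpSpace{} upper bound when the timeline is $\Z$ and the intervals are bounded. Outside this case, $i$- and $p$-repairs and conflicts can fail to exist. They ask whether their tractability results carry over to $i$-repairs, what the exact complexity of the bounded case is, and whether existence is decidable. The only later work on these questions that we know of is \cite{Kho26}, which computes $p$-repairs over dense time for bounded datasets and a fragment with one temporal operator, and reports that no method for deciding their existence is known.

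In this paper, we address all three questions; Table~\ref{tab} lists the main bounds. Section~\ref{sec:points} recasts repairs and conflicts as sets of points. Section~\ref{sec:exist} determines which existence problems are decidable, on both timelines. Section~\ref{sec:compl} studies data complexity over $\Z$. We first show that the \NC{} bound for propositional programs holds for all three kinds of repair. We then give tight bounds for the three $p$-repair semantics on bounded datasets, and for $p$-brave semantics, $p$-CQA semantics, and $p$-repair existence on arbitrary datasets. The appendix contains the complete proofs.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
 & $\Z$, propositional & $\Z$, bounded data & $\Z$ & $\Q$\\
\midrule
$i$-semantics (all three) & \NC & \PSpace{} \cite{BBK25} & decidable & decidable\\
$p$-brave & \NC & \PSpace & \ExpSpace & undecidable\\
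$p$-CQA & \NC & \coNExpTime & \ExpSpace & undecidable\\
$p$-intersection & \NC & \PSpace & decidable$^{\dagger}$ & undecidable\\
\midrule
$i$-repair, $i$-conflict existence & in \NC & -- & decidable & decidable\\
$p$-repair existence & in \NC & -- & \ExpSpace & undecidable\\
$p$-conflict existence & in \NC & -- & decidable & undecidable\\
\bottomrule
\end{tabular}
\caption{Data complexity. A class on its own indicates completeness, and $\dagger$ indicates \ExpSpace-hardness. In the cases marked --, repairs always exist, and conflicts exist exactly when the data is inconsistent \cite{BBK25}.}
\label{tab}
\end{table}

\section{Preliminaries: DatalogMTL}\label{sec:prelim}

\paragraph{Intervals}
The timeline $\T$ is $\Z$ or $\Q$. Intervals have open or closed endpoints in $\T\cup\{-\infty,\infty\}$, and $\{t\}$ stands for $[t,t]$. Intervals with non-negative endpoints are called \emph{ranges}.

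\paragraph{Syntax}
\emph{Literals} are built from function-free atoms and $\top$ using the unary operators $\Fb_\varrho,\Pb_\varrho,\Fd_\varrho,\Pd_\varrho$ and the binary operators $\Un_\varrho,\Si_\varrho$, where $\varrho$ is a range. An omitted range is $[0,\infty)$. We abbreviate $\Fd_{\{1\}}$ by $\nx$ and $\Pd_{\{1\}}$ by $\pv$. A \emph{program} $\Pi$ is a finite set of rules $H\leftarrow A_1\land\dots\land A_k$. The $A_j$ are literals, and $H$ is either $\bot$ or a literal whose only operators are boxes. Rules with head $\bot$ are \emph{constraints}. Every head variable must occur in the body outside the left operands of $\Un$ and $\Si$. A \emph{fact} $\alpha@\iota$ consists of a ground atom and a non-empty interval. A \emph{dataset} $\D$ is a finite set of facts, and it is \emph{bounded} if all its endpoints are finite.

\paragraph{Fragments}
\emph{Propositional} programs have only nullary predicates. In DatalogMTL$^{\Pd}_{\mn{lin}}$, the only operator is $\Pd_\varrho$, constraints have two body literals, and every other rule has at most one body literal whose predicate occurs in a head.

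\paragraph{Semantics}
A \emph{point} $\alpha@t$ consists of a ground atom and a time $t\in\T$. An interpretation is a set of points. The literal $\Fb_\varrho A$ (resp.\ $\Fd_\varrho A$) holds at $t$ if $A$ holds at every (resp.\ some) $s$ with $s-t\in\varrho$. The literal $A\Un_\varrho A'$ holds at $t$ if, for some $s$ with $s-t\in\varrho$, $A'$ holds at $s$ and $A$ holds throughout $(t,s)$. The operators $\Pb,\Pd,\Si$ are the mirror images of these. A \emph{model} of $\Pi$ satisfies every ground instance of every rule at all times. A set $X$ of points is \emph{consistent} if some model of $\Pi$ contains it. It \emph{entails} $\alpha@\iota$ if all such models contain $\alpha@t$ for all $t\in\iota$. These notions apply to a set of facts $\B$ through
\[\pts(\B)=\{\alpha@t\mid \alpha@\iota\in\B,\ t\in\iota\}.\]
The rules other than constraints have a least model containing $X$, and we say that $X$ \emph{derives} its points. The set $X$ is consistent iff this least model satisfies the constraints, and then entailment coincides with derivation.

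\paragraph{Queries}
Queries are facts $q@\iota$. Let $\Delta$ be a non-empty finite set containing the constants of $\Pi$, $\D$, and $q$. A model of the ground instances of $\Pi$ over $\Delta$ extends to a model of $\Pi$ if we treat all other constants as copies of one element of $\Delta$. We may therefore \emph{ground} $\Pi$, that is, replace it by these instances. For fixed $\Pi$, this gives a propositional program of polynomial size.

\section{Repairs and Conflicts as Sets of Points}\label{sec:points}

We first recall the definitions of \cite{BBK25}. A possibly infinite set of facts is in \emph{normal form} if it has no two distinct facts $\alpha@\iota$ and $\alpha@\iota'$ such that $\iota\cup\iota'$ is an interval. As in that paper, datasets are in normal form and programs have a model.

\begin{definition}[Repairs and conflicts \cite{BBK25}]
Write $\B'\sqsubseteq^p\B$ if $\pts(\B')\subseteq\pts(\B)$. Write $\B'\sqsubseteq^i\B$ if, in addition, each $\alpha@\iota\in\B$ has at most one $\alpha@\iota'\in\B'$ with $\iota'\subseteq\iota$. Write $\B'\sqsubseteq^s\B$ if, furthermore, $\B'\subseteq\B$. The strict versions $\sqsubset^x$ also require $\pts(\B')\neq\pts(\B)$.

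Let $x\in\{s,i,p\}$, and let $\B\sqsubseteq^x\D$ be in normal form. Then $\B$ is an \emph{$x$-repair} if it is consistent and no $\B'$ with $\B\sqsubset^x\B'\sqsubseteq^x\D$ is consistent. It is an \emph{$x$-conflict} if it is inconsistent and every $\B'\sqsubset^x\B$ is consistent.
\end{definition}

\begin{definition}[Semantics \cite{BBK25}]
A query holds under \emph{$x$-brave}, \emph{$x$-CQA}, or \emph{$x$-intersection semantics} if it is entailed, respectively, by some $x$-repair, by every $x$-repair, or by the set of points common to all $x$-repairs.
\end{definition}

In \cite{BBK25}, these semantics are undefined when there is no $x$-repair. We count such inputs as negative. None of our lower bounds for query entailment depends on this convention, since they all use inputs that have repairs.

\begin{example}\label{ex:path}
Let $\T=\Z$, $\Pi=\{\bot\leftarrow P\land\nx P,\ Q\leftarrow\Fd_{[0,2]}P\}$, and $\D=\{P@[0,2^n]\}$ with $n\geq2$. The only $s$-repair is empty, and each $i$-repair consists of one point. The $p$-repairs are the maximal independent sets of a path, so each has exponentially many facts. The query $Q@[0,2^n-1]$ holds under $p$-CQA semantics, but under neither $p$-intersection nor $i$-brave semantics.
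\end{example}

To treat the three notions together, call every $X\subseteq\pts(\D)$ \emph{$p$-admissible}. The \emph{trace} of $X$ on $\alpha@\iota\in\D$ is $\{t\in\iota\mid\alpha@t\in X\}$. Call $X$ \emph{$i$-admissible} if each trace is empty or an interval, and \emph{$s$-admissible} if each trace is empty or all of $\iota$.

\begin{lemma}\label{lem:points}
The point sets of the $x$-repairs are exactly the $\subseteq$-maximal consistent $x$-admissible sets. Those of the $x$-conflicts are exactly the $\subseteq$-minimal inconsistent $x$-admissible sets.
\end{lemma}

From now on, we identify repairs and conflicts with their point sets. The next lemma transfers lower bounds from repair existence to query entailment.

\begin{lemma}\label{lem:switch}
Let $\mn{On}$ and $\mn{Off}$ be fresh propositions. For every $\Pi$ there is a program $\Pi'$, propositional if $\Pi$ is, with the following property. For every $\D$, the dataset $\D'=\D\cup\{\mn{On}@\{0\},\mn{Off}@\{0\}\}$ has a $p$-repair w.r.t.\ $\Pi'$, and the following are equivalent:
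\begin{enumerate}
\item $\D$ has a $p$-repair w.r.t.\ $\Pi$;
\item $\mn{On}@\{0\}$ holds in $(\D',\Pi')$ under $p$-brave semantics;
\item $\mn{Off}@\{0\}$ fails in $(\D',\Pi')$ under $p$-CQA semantics;
\item $\mn{Off}@\{0\}$ fails in $(\D',\Pi')$ under $p$-intersection semantics.
\end{enumerate}
\end{lemma}

\section{Existence of Repairs and Conflicts}\label{sec:exist}

The dataset $\{P@(0,\infty)\}$ has no $i$- or $p$-repair and no $i$- or $p$-conflict w.r.t.\ $\bot\leftarrow\Fb_{(0,\infty)}P$ \cite[Example~6]{BBK25}. We now determine when such situations can be detected.

\subsection{Decidable Cases}

By Lemma~\ref{lem:points}, all our problems are stated by quantifying over sets of points. They can thus be written in monadic second-order logic (MSO). Over $\Z$, we represent an input by the order $(\Z,<)$ with one unary predicate for each proposition of $\D$, one for the query interval, and one for each proposition of a candidate repair or conflict.

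\begin{lemma}\label{lem:mso}
Let $\T=\Z$. From a propositional program, a query proposition, and $x\in\{s,i,p\}$, one can compute MSO sentences that express existence and recognition of $x$-repairs and $x$-conflicts, and query entailment under each of the three $x$-semantics.
\end{lemma}

Over $\Q$, an $i$-admissible set is given by finitely many rationals. Only their integer parts and the order of their fractional parts matter, which leads back to MSO over $\Z$.

\begin{proposition}\label{prop:dec}
Suppose that $\T=\Z$ and $x\in\{i,p\}$, or that $\T=\Q$ and $x=i$. Then existence of an $x$-repair, existence of an $x$-conflict, and query entailment under the three $x$-semantics are decidable, with an arbitrary program and dataset as input.
\end{proposition}

\subsection{Case of Pointwise Notions over $\Q$}

The remaining case is undecidable, even under strong restrictions.

\begin{proposition}\label{prop:undec}
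Let $\T=\Q$. Each of the following problems is undecidable for some fixed propositional program and bounded datasets: existence of a $p$-repair, existence of a $p$-conflict, and query entailment under $p$-brave, $p$-CQA, and $p$-intersection semantics.
\end{proposition}

\begin{proof}[Proof sketch]
A subset of $\{A@(\frac12,1),B@(\frac12,1)\}$ can alternate between $A$ and $B$ any finite number of times. The changes of colour serve as tape cells, on which the program runs a Turing machine. The simulation is sound unless $A$ and $B$ overlap on an open interval. We declare both halting and such an overlap inconsistent. An overlap survives the removal of a point, so every conflict must come from a halting run. For repairs, we add a fact that has a maximal consistent part only when a halting run is present.
\end{proof}

Storing an unbounded configuration in one time unit is the classical source of undecidability for dense-time MTL \cite{AH93}. Reasoning over $\Q$ is also undecidable for DatalogMTL with stable negation \cite{WTCK24}. The additional difficulty here is that programs are monotone and any part of the data may be deleted.

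\section{Data Complexity Analysis}\label{sec:compl}

In this section $\T=\Z$, the program and the query predicate are fixed, and numbers are written in binary. Datasets use only the predicates of the program and the query; other facts belong to every repair and meet no conflict. A problem is complete for a class if it belongs to the class for every program and is hard for some program. In recognition problems, the candidate is a finite set of facts and is part of the input.

\subsection{Results for Propositional Programs}\label{sec:prop}

Our first result extends \cite[Proposition~10]{BBK25}, which covers query entailment for $x=s$.

\begin{proposition}\label{prop:nc}
Let $\T=\Z$ and $x\in\{s,i,p\}$. For propositional programs and arbitrary datasets, query entailment under $x$-brave, $x$-CQA, and $x$-intersection semantics is \NC-complete. Existence and recognition of $x$-repairs and $x$-conflicts are in \NC.
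\end{proposition}

The automata of \cite{BBK25} first compress each stretch between consecutive endpoints of $\D$ into one letter, following Wa\l\k{e}ga et al.~\cite{WCKK20}, and then quantify over repairs. This works because an $s$-repair is constant on each stretch, whereas a $p$-repair may change exponentially often within one (Example~\ref{ex:path}). We perform the two steps in the opposite order. Lemma~\ref{lem:mso} quantifies over repairs on the full timeline, and only the resulting property of $\D$ is evaluated in compressed form.

\begin{corollary}\label{cor:gen}
For propositional programs and bounded datasets over $\Z$, an $i$-repair can be generated in \PTime.
\end{corollary}

For tractable fragments in general, \cite{BBK25} places $i$-repair recognition in \coNP{} and $i$-CQA in $\Pi^p_2$, without matching lower bounds. Both bounds are attained. In particular, unless $\mathrm{P}=\mathrm{NP}$, tractable recognition does not extend to all tractable fragments.

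\begin{proposition}\label{prop:lin}
For DatalogMTL$^{\Pd}_{\mn{lin}}$ and bounded datasets over $\Z$, recognition of $i$-repairs is \coNP-complete, and entailment of queries $q@\{t\}$ under $i$-CQA semantics is $\Pi^p_2$-complete.
\end{proposition}

\subsection{Results for $p$-Repairs of Bounded Datasets}\label{sec:bounded}

We turn to arbitrary programs. For every task in the next proposition, the previous upper bound was \ExpSpace{} \cite[Proposition~15]{BBK25}.

\begin{proposition}\label{prop:bounded}
Let $\T=\Z$. For arbitrary programs and bounded datasets:
\begin{enumerate}
\item query entailment under $p$-brave and $p$-intersection semantics is \PSpace-complete;
\item query entailment under $p$-CQA semantics is \coNExpTime-complete;
\item $p$-repairs and $p$-conflicts can be recognized in \PSpace{} and generated in \ExpTime.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
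For the brave and intersection semantics, maximality never has to be verified. It suffices to guess a set of points from left to right, together with its least model and the stage at which each point is derived. Polynomial space is enough for this.

A counterexample to CQA must be maximal, and maximality can impose exponentially many tests. We write a $2^n\times2^n$ tiling on the timeline, row after row. A marker $M@t$ starts a counter and causes an inconsistency exactly when the tiles at $t$ and $t+2^n$ match. The query holds in every repair that contains a marker. In a repair without markers, each marker must be impossible to add, so all vertical neighbours match.
\end{proof}

For $s$- and $i$-repairs of bounded datasets, all three semantics are \PSpace-complete \cite{BBK25}. Thus $p$-CQA is the only one of the nine semantics that is harder than classical entailment in this setting, unless $\PSpace=\NExpTime$.

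\subsection{Results for $p$-Repairs of Arbitrary Datasets}\label{sec:unbounded}

With unbounded intervals, a consistent set need not extend to a repair. The brave semantics then has to verify maximality as well.

\begin{proposition}\label{prop:unbounded}
Let $\T=\Z$. For arbitrary programs and datasets, existence of a $p$-repair and query entailment under $p$-brave and $p$-CQA semantics are \ExpSpace-complete. Query entailment under $p$-intersection semantics is \ExpSpace-hard.
\end{proposition}

\section{Conclusion and Future Work}

For propositional programs over $\Z$, the finer repairs have the same data complexity as $s$-repairs. For arbitrary programs, the cost of $p$-repairs depends on the semantics and on whether intervals are bounded, and over $\Q$ reasoning with them is undecidable. The decidability of all four existence problems is now settled on both timelines.

Some exact bounds remain open for arbitrary programs. We have not determined the complexity of $p$-intersection semantics or of $p$-conflict existence over $\Z$ with unbounded intervals. For the interval-based problems outside the bounded integer case, we have proved only decidability. It would also be useful to classify the $p$-repair semantics for the non-recursive, core, and linear fragments.

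\appendix

\section{Proofs for Section~\ref{sec:points}}

\begin{proof}[Proof of Lemma~\ref{lem:points}]
For $x=p$, it suffices to note that every set of points is $\pts(\B)$ for some $\B$ in normal form. Over $\Z$, use its maximal intervals. Over $\Q$, use one fact per point.

Let $x\in\{i,s\}$. As $\D$ is finite and in normal form, a fact whose points lie in $\pts(\D)$ lies within a single fact of $\D$. Hence $\B\sqsubseteq^i\D$ iff $\B$ arises by choosing at most one subinterval of each fact of $\D$, and $\B\sqsubseteq^s\D$ iff $\B\subseteq\D$. These sets $\B$ are in normal form, and their point sets are exactly the $x$-admissible sets. For such a $\B$, the same description shows that $\B'\sqsubseteq^x\B$ iff $\B'\sqsubseteq^x\D$ and $\pts(\B')\subseteq\pts(\B)$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Add a fresh conjunct $\mn{Act}$ to the body of every constraint of $\Pi$. Then add the rules
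\[\Fb\mn{Act}\leftarrow\mn{On},\qquad \Pb\mn{Act}\leftarrow\mn{On},\qquad \bot\leftarrow\mn{On}\land\mn{Off}.\]
Every subset of $\pts(\D')$ without $\mn{On}@0$ is consistent. A subset with $\mn{On}@0$ is consistent iff it omits $\mn{Off}@0$ and its other points are consistent with $\Pi$. So the $p$-repairs of $\D'$ are $\pts(\D)\cup\{\mn{Off}@0\}$ and the sets $R\cup\{\mn{On}@0\}$, where $R$ is a $p$-repair of $\D$. Neither $\mn{On}$ nor $\mn{Off}$ occurs in a head, and the equivalences follow.
\end{proof}

\section{Proofs for Section~\ref{sec:exist}}

\begin{proof}[Proof of Lemma~\ref{lem:mso}]
Represent a set of points by a tuple $X=(X_P)_P$ of set variables, one for each proposition. Let $D=(D_P)_P$ represent $\pts(\D)$, and let $J$ represent the interval of the query $q@\iota$. For each range $\varrho$, the relation $s-t\in\varrho$ is first-order definable in $(\Z,<)$. The semantics of literals therefore gives a first-order formula $\mn{Mod}(Y)$ saying that $Y$ is a model of $\Pi$. Put
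\[
\mn{Con}(X)=\exists Y\,(X\subseteq Y\land\mn{Mod}(Y)),\qquad
\mn{Ent}(X)=\forall Y\,(X\subseteq Y\land\mn{Mod}(Y)\to J\subseteq Y_q).
\]
Let $s\sim_P t$ say that $s$, $t$, and all times between them belong to $D_P$. By normal form, this holds iff $s$ and $t$ lie in the same $P$-fact. Admissibility is thus expressed by
\begin{align*}
\mn{Adm}_p(X)&=X\subseteq D,\\
\mn{Adm}_i(X)&=X\subseteq D\land\textstyle\bigwedge_P\forall s,r,t\,(s,t\in X_P\land s\sim_Pt\land s<r<t\to r\in X_P),\\
\mn{Adm}_s(X)&=X\subseteq D\land\textstyle\bigwedge_P\forall s,t\,(s\in X_P\land s\sim_Pt\to t\in X_P).
\end{align*}
By Lemma~\ref{lem:points}, repairs and conflicts are defined by
\begin{align*}
\mn{Rep}(X)&=\mn{Adm}_x(X)\land\mn{Con}(X)\land\forall X'\,(X\subsetneq X'\land\mn{Adm}_x(X')\to\neg\mn{Con}(X')),\\
\mn{Conf}(X)&=\mn{Adm}_x(X)\land\neg\mn{Con}(X)\land\forall X'\,(X'\subsetneq X\land\mn{Adm}_x(X')\to\mn{Con}(X')).
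\end{align*}
This expresses existence, and recognition of candidates in normal form. The three semantics are expressed by conjoining $\exists X\,\mn{Rep}(X)$ with, respectively,
\begin{gather*}
\exists X\,(\mn{Rep}(X)\land\mn{Ent}(X)),\qquad \forall X\,(\mn{Rep}(X)\to\mn{Ent}(X)),\\
\exists I\,\bigl(\mn{Ent}(I)\land\textstyle\bigwedge_P\forall t\,(t\in I_P\leftrightarrow\forall X\,(\mn{Rep}(X)\to t\in X_P))\bigr).\qedhere
\end{gather*}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dec}}

We may assume that $\Pi$ is ground. The MSO theory of $(\mathbb{N},<)$ is decidable \cite{Buc62}. So is that of $(\Z,<,0)$, since a set of integers can be represented by two sets of natural numbers. For $\T=\Z$, the input predicates are definable in $(\Z,<,0)$, and Lemma~\ref{lem:mso} gives the result.

Now let $\T=\Q$ and $x=i$. Rescale time so that all finite endpoints in $\Pi$, $\D$, and the query are integers. For a finite tuple $\bar z$ of rationals, consider the grid $\Z\cup\bigcup_j(z_j+\Z)$. Its \emph{regions} are its single points and the open intervals between consecutive points; these are the ruler intervals of \cite{WCKK19}. A set of points is \emph{$\bar z$-uniform} if each proposition holds on a union of regions.

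Let $G_{\bar z}$ be the group of order automorphisms of $\Q$ that commute with $t\mapsto t+1$ and fix the grid pointwise. Its orbits are the regions. Indeed, one point of an open region can be moved to any other by a piecewise linear map of that region, repeated with period $1$. Thus $\bar z$-uniform means $G_{\bar z}$-invariant. Since ranges have integer endpoints, $G_{\bar z}$ preserves the semantics of literals. This has two consequences.
\begin{itemize}
\item The points derived from a $\bar z$-uniform set $X$ form a $\bar z$-uniform set. So $Y$ may be restricted to $\bar z$-uniform sets in $\mn{Con}(X)$ and $\mn{Ent}(X)$.
\item The group for the empty tuple permutes the $i$-repairs. So their intersection is uniform for the empty tuple.
\end{itemize}
An $i$-admissible set is specified by a tuple $\bar z$ of at most $2|\D|$ endpoints and a finite choice of dropped facts, brackets, and infinite endpoints. It is $\bar z$-uniform and first-order definable from $\bar z$. Hence each problem can be written, as in Lemma~\ref{lem:mso}, as a sentence over $(\Q,<,+1,0)$ in which every set quantifier ranges over the sets that are uniform for some tuple of previously quantified variables.

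We translate such sentences into MSO over $(\Z,<,0)$, by induction on formulas. The translation takes as a parameter the order type of $0$ and the fractional parts of the variables in scope. An existential first-order quantifier becomes a quantifier for the integer part and a finite disjunction over the position of the new fractional part. By density, the available positions depend only on the current order type. A quantifier over a $\bar z$-uniform set $Y\subseteq\Q$ becomes one set quantifier for each region $C\subseteq[0,1)$, standing for $\{n\in\Z\mid C+n\subseteq Y\}$. Given the order type, each atomic formula becomes a definable condition on integer parts and these sets. Boolean connectives are unchanged. The translation is effective and preserves truth, which proves decidability.\qed

\subsection{Proof of Proposition~\ref{prop:undec}}

Fix a deterministic Turing machine $U$ with an undecidable halting problem. Its tape cells are $0,1,2,\dots$, and its head starts in cell $1$. Cell $0$ is never visited and holds a symbol $\rhd$ that occurs nowhere else. Halting configurations repeat forever. Let $\Sigma$ consist of the tape symbols, including $\mn{Blank}$, and the pairs of a state and a tape symbol. There is a function $f\colon\Sigma^3\to\Sigma$ that gives the next content of each cell $j\geq1$ from the contents of cells $j-1,j,j+1$.

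We use the elements of $\Sigma$ as propositions. Write $\mathcal{L}C$ for $C\Si_{(0,1]}\top$ and $\mathcal{R}C$ for $C\Un_{(0,1]}\top$. These literals say that $C$ holds on some open interval immediately to the left, respectively right, of the current time. The program $\Pi_U$ has the following rules, for $C\in\{A,B\}$, all $a,b,c\in\Sigma$, and all $h\in\Sigma$ that contain a halting state:
\begin{gather*}
\mn{Gap}\leftarrow C\land\mathcal{L}C\land\mathcal{R}C,\qquad
\mn{Blank}\leftarrow\mathcal{L}A\land\mathcal{R}B,\qquad
\mn{Blank}\leftarrow\mathcal{L}B\land\mathcal{R}A,\\
\mn{Gap}\leftarrow\Pd_{\{2\}}\mn{Gap},\qquad {\rhd}\leftarrow\Pd_{\{2\}}{\rhd},\\
f(a,b,c)\leftarrow\Pd_{\{2\}}(\mn{Gap}\Si_{(0,1]}a)\land\Pd_{\{2\}}b\land\Pd_{\{2\}}(\mn{Gap}\Un_{(0,1]}c),\\
\mn{Reach}\leftarrow{\rhd},\qquad
\mn{Reach}\leftarrow b\land(\mn{Gap}\Si_{(0,1]}\mn{Reach}),\qquad
\mn{Ok}\leftarrow\mn{End}\land\mn{Reach}\land\Fd h.
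\end{gather*}
Let the initial configuration on input $w$ be $a_0\cdots a_k$ followed by blanks, where $k\geq1$, and put $t_j=j/(2k)$. Define
\begin{align*}
\D_w={}&\{a_j@\{t_j\}\mid 0\leq j\leq k\}\cup\{\mn{Gap}@(t_j,t_{j+1})\mid 0\leq j<k\}\\
&\cup\{\mn{Blank}@\{1\},\ \mn{End}@\{1\},\ A@(\tfrac12,1),\ B@(\tfrac12,1)\}.
\end{align*}
The \emph{frame} consists of the points of $\D_w$ other than the $A$- and $B$-points. A set of points is \emph{clean} if there is no non-empty open interval on which both $A$ and $B$ hold.

\begin{lemma}\label{lem:tm}
If a clean $X\subseteq\pts(\D_w)$ derives $\mn{Ok}@1$, then $U$ halts on $w$. Conversely, if $U$ halts on $w$, there is $X_w\subseteq\pts(\D_w)$ that contains the frame, never has $A$ and $B$ at the same time, and derives $\mn{Ok}@1$, while no proper subset of $X_w$ derives $\mn{Ok}@1$.
\end{lemma}

\begin{proof}
Let $X$ be clean and derive $\mn{Ok}@1$. Nothing is derived at negative times or in $(1,2)$. Call $t\in[0,1]$ a \emph{cell} if some element of $\Sigma$ is derived at $t$. No cell satisfies $\mn{Gap}$. On $[0,\frac12]\cup\{1\}$, this is because both symbols and $\mn{Gap}$ come from the data alone. On $(\frac12,1)$, deriving both $\mn{Gap}$ and $\mn{Blank}$ at $t$ would make $A$ and $B$ overlap on one side of $t$.

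Since $\mn{Reach}@1$ is derived, there are cells $0=c_0<\dots<c_m=1$ such that $\mn{Gap}$ holds on every $(c_j,c_{j+1})$. So these are all the cells, and $\mn{Gap}$ holds exactly on the rest of $[0,1]$. It follows that $c_j=t_j$ for $j\leq k$ and that $X$ contains the frame. The only symbol at $c_j$ is $a_j$ if $j\leq k$, and $\mn{Blank}$ otherwise.

On $[2r,2r+2)$, the extension of $\mn{Gap}$ is a translate of its extension on $[0,2)$. We claim that symbols are derived in $[2r,2r+2)$ only at the times $c_j+2r$, and that a symbol derived at $c_j+2r$ is the content of tape cell $j$ after $r$ steps. We have shown this for $r=0$. Suppose that it holds for $r$. If the rule for $f$ fires at $c_j+2r+2$, the shape of $\mn{Gap}$ forces $0<j<m$, with $a$ at $c_{j-1}+2r$ and $c$ at $c_{j+1}+2r$. The symbol it derives is therefore correct, as is the one derived by the rule for $\rhd$. This proves the claim. As some halting symbol is derived, $U$ halts.

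Conversely, suppose that $U$ is in a halting configuration after $r\geq1$ steps. Let $m=k+2r+1$, put $c_j=t_j$ for $j\leq k$, and choose $c_k<c_{k+1}<\dots<c_m=1$. Let $X_w$ consist of the frame together with, for $k\leq j<m$, the points of $A@(c_j,c_{j+1})$ if $j$ is even and of $B@(c_j,c_{j+1})$ if $j$ is odd. Its cells are the $c_j$, and it derives $\mn{Reach}@1$. By induction on $r'$, it derives the content of tape cell $j$ after $r'$ steps whenever $j\leq m-r'$. After $r$ steps, the head is in a cell $j\leq r+1\leq m-r$. So $X_w$ derives $\mn{Ok}@1$.

Finally, let $X\subseteq X_w$ derive $\mn{Ok}@1$. It is clean, so the first part of the proof applies, and $X$ contains the frame. Its cells are among those of $X_w$, so it derives $\mn{Gap}$ at every time in $(\frac12,1)$ other than the $c_j$. This requires an $A$- or $B$-point at each such time. Hence $X=X_w$.
\end{proof}

\paragraph{Conflicts}
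Extend $\Pi_U$ by $\bot\leftarrow\mn{Ok}$ and $\bot\leftarrow\mathcal{R}A\land\mathcal{R}B$. A subset of $\pts(\D_w)$ is inconsistent iff it derives $\mn{Ok}@1$ or is not clean. A set that is not clean stays so when one point is removed. Every $p$-conflict is therefore clean and derives $\mn{Ok}@1$, so its existence implies that $U$ halts on $w$. Conversely, if $U$ halts on $w$, then $X_w$ is a $p$-conflict.

\paragraph{Repairs}
Add $G@(0,1)$ to $\D_w$, and extend $\Pi_U$ instead by
\[\bot\leftarrow A\land B,\qquad\bot\leftarrow\mathcal{R}G,\qquad\bot\leftarrow\mn{Ok}\land\Pd_{[0,1]}G.\]
Let $R$ be a $p$-repair. Its $G$-points cover no open interval, so some $G@t$ with $t\in(0,1)$ is missing. The $G$-points of $R\cup\{G@t\}$ still cover no open interval. By maximality, this set violates the third constraint. Since $G$ does not occur in $\Pi_U$, the set $R\cap\pts(\D_w)$ derives $\mn{Ok}@1$. It is clean by the first constraint, so $U$ halts on $w$.

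Conversely, suppose that $U$ halts on $w$. Extend $X_w$ by $A@t$ for every $t\in(\frac12,1)$ at which it has neither $A$ nor $B$. The result is consistent and derives $\mn{Ok}@1$. Adding any missing point violates the first or the third constraint, so it is a $p$-repair.

Both existence problems are thus undecidable. The claims about query entailment follow by Lemma~\ref{lem:switch}.\qed

\section{Proofs for Section~\ref{sec:prop}}

The following lemma is a logical form of the compression argument in \cite{WCKK20}.

\begin{lemma}\label{lem:runs}
Fix an MSO sentence $\varphi$ over $<$ and unary predicates. Given each predicate as a finite union of intervals with binary or infinite endpoints, one can decide in \NC{} whether $\varphi$ holds over $\Z$.
\end{lemma}

\begin{proof}
Regard structures as linear orders labelled by sets of predicates. Call two such orders equivalent if they satisfy the same MSO sentences up to the quantifier rank of $\varphi$. This equivalence has finitely many classes and is compatible with concatenation, for finite and infinite orders alike \cite{She75}. In particular, the classes of finite words form a fixed finite monoid. There are thus constants $k,d\geq1$ such that $g^{\ell+d}=g^\ell$ for all its elements $g$ and all $\ell\geq k$.

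Let $t_1<\dots<t_m$ list $0$ and the finite endpoints of the input. The input structure is the bi-infinite word
\[\cdots\sigma\sigma\ \ \sigma_1\tau_1^{\ell_1}\sigma_2\tau_2^{\ell_2}\cdots\sigma_m\ \ \tau\tau\cdots,\qquad \ell_j=t_{j+1}-t_j-1,\]
where $\sigma_j$ is the label of $t_j$. Comparing, sorting, and subtracting binary numbers, and reducing them modulo a constant, are possible in $\mathrm{TC}^0\subseteq\NC$. This gives all the letters and the class of every $\tau_j^{\ell_j}$. A balanced tree of monoid multiplications then computes the class of the finite middle part in logarithmic depth. Together with $\sigma$ and $\tau$, this class determines the truth of $\varphi$ through a fixed finite table.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nc}]
The sentences of Lemma~\ref{lem:mso} do not depend on the data, so Lemma~\ref{lem:runs} gives all the upper bounds. For recognition, we also check normal form by comparing the facts of the candidate in pairs.

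For hardness, we use the \NC-complete problem of deciding whether a product $h_1\cdots h_m$ in the group $S_5$ equals the identity $e$ \cite{Bar89}. Take the rules $P_{gh}\leftarrow\Pd_{\{2\}}P_g\land I_h$ for $g,h\in S_5$, and the facts $P_e@\{0\}$ and $I_{h_j}@\{2j\}$ for $1\leq j\leq m$. This dataset is consistent, so it is its own unique $x$-repair. It entails $P_e@\{2m\}$ iff the product is $e$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
We implement the greedy procedure of \cite{BBK25} in polynomial time. Start with $\B=\emptyset$ and process each $P@[a,b]\in\D$ in turn. By Lemma~\ref{lem:runs}, we can decide for a given $c$ whether $\B\cup\{P@\{t\}\}$ is consistent for some $t\in[a,c]$. If this fails for $c=b$, skip the fact. Otherwise, find the least such $t$ by binary search. A second binary search finds the greatest $t'\leq b$ such that $\B\cup\{P@[t,t']\}$ is consistent, and we add $P@[t,t']$ to $\B$. No trace can be enlarged consistently at the moment it is chosen, and by monotonicity this remains true afterwards. The result is therefore an $i$-repair.
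\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
The upper bounds are shown in \cite[Proposition~13 and its proof]{BBK25}. For hardness, consider a sentence $\exists\bar v\,\forall y_1\cdots y_m\,\varphi$ with $\varphi$ in 3DNF. We use the prime encoding of \cite{SM73}. Let $p_1,\dots,p_m$ be the first $m$ primes and $L$ their product. A number $t$ encodes the valuation in which $y_j$ is true iff $p_j$ divides $t$. Every valuation is encoded by some $t\in[0,L-1]$.

The dataset contains $M@[0,L-1]$ and the following facts at time $0$. For each $v$ in $\bar v$, it has $\mn{Pos}(v)$ and $\mn{Neg}(v)$. It also has $\mn{Pos}(v_0)$ for a dummy variable $v_0$, which we use to pad each term to exactly three literals over $\bar v,v_0$. For each term $d$, let $n_d$ be the product of the primes of its $y$-variables; this number is polynomially bounded. Take constants $d_r$ for $r\in\Z/n_d\Z$, and add:
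\begin{itemize}
\item $\mn{Step}(d_r,d_{r+1})$ for every $r$;
\item $\mn{Hit}(d_r)$ if the numbers congruent to $r$ satisfy the $y$-literals of $d$;
\item $\mn{Seed}_{S_1S_2S_3}(d_0,v_1,v_2,v_3)$, where the other literals of $d$ have variables $v_1,v_2,v_3$ and signs $S_1,S_2,S_3\in\{\mn{Pos},\mn{Neg}\}$.
\end{itemize}
The program belongs to DatalogMTL$^{\Pd}_{\mn{lin}}$ and consists of
\begin{gather*}
\mn{Cur}(z)\leftarrow\mn{Seed}_{S_1S_2S_3}(z,v_1,v_2,v_3)\land S_1(v_1)\land S_2(v_2)\land S_3(v_3),\\
\mn{Cur}(z')\leftarrow\pv\mn{Cur}(z)\land\Pd\mn{Step}(z,z'),\qquad
\mn{Sat}\leftarrow\mn{Cur}(z)\land\Pd\mn{Hit}(z),\\
\bot\leftarrow\mn{Pos}(v)\land\mn{Neg}(v),\qquad\bot\leftarrow\mn{Sat}\land M,\qquad Q\leftarrow\Pd M.
\end{gather*}
Suppose that the sentence is true, and fix a witnessing valuation of $\bar v$. Delete the $M$-fact and the $\mn{Pos}$- and $\mn{Neg}$-facts that disagree with this valuation. The remaining set is consistent and derives $\mn{Sat}$ on $[0,L-1]$. It is thus an $i$-repair, and it does not entail $Q@\{L\}$.

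Conversely, an $i$-repair that does not entail $Q@\{L\}$ has no $M$-point. By maximality, it derives $\mn{Sat}$ on $[0,L-1]$. Choose a valuation of $\bar v$ that agrees with its $\mn{Pos}$- and $\mn{Neg}$-facts. A derivation of $\mn{Sat}@t$ exhibits a term that is true under this valuation and the one encoded by $t$. So the sentence is true, which proves $\Pi^p_2$-hardness of $i$-CQA.

If $\bar v$ is empty, the same argument shows that deleting the $M$-fact gives an $i$-repair iff $\varphi$ is a tautology. This proves \coNP-hardness of recognition.
\end{proof}

\section{Proofs for Sections~\ref{sec:bounded} and~\ref{sec:unbounded}}

Throughout this appendix $\T=\Z$. For a set $Y$ of points, $Y_t=\{A\mid A@t\in Y\}$ is its \emph{column} at time $t$.

\subsection{Simple Programs}

A \emph{simple program} $\Gamma$ over a finite set $\At$ of propositions has rules of three types:
\[
\text{(1) }A\leftarrow B_1\land\dots\land B_k\ \ (k\geq0),\qquad
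\text{(2) }A\leftarrow\nx B,\ \ A\leftarrow\pv B,\qquad
\text{(3) }A\leftarrow\Fb B,\ \ A\leftarrow\Pb B.
\]
Each rule $A\leftarrow\Fb B$ must come with \emph{companion rules} $A'\leftarrow\nx A$ and $A\leftarrow B\land A'$, and symmetrically for $\Pb$. We write $\Gamma(X)$ for the least model of $\Gamma$ that contains $X$.

\begin{lemma}\label{lem:simple}
Fix $\Pi$. Given $\D$ and a ground atom $q$, one can compute in polynomial time a simple program $\Gamma$ with propositions $F,q^+,q^-$ such that the following holds for all $X\subseteq\pts(\D)$ and $t\in\Z$. The set $\Gamma(X)$ contains $F@t$ iff $X$ is inconsistent with $\Pi$. It contains $q@t$, $q^+@t$, or $q^-@t$ iff $X$ derives $q$ at $t$, on $[t,\infty)$, or on $(-\infty,t]$, respectively.
\end{lemma}

\begin{proof}
Ground $\Pi$, replace $\bot$ by $F$, and add $F\leftarrow\nx F$, $F\leftarrow\pv F$, $q^+\leftarrow\Fb q$, and $q^-\leftarrow\Pb q$. Replace a head $\Fb_\varrho A$ by a fresh proposition $H$ and add $A\leftarrow\Pd_\varrho H$. Treat $\Pb$ symmetrically, repeat until no head contains an operator, and drop rules with head $\top$.

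Next, name the body literals by fresh propositions, from the inside out. We describe the future operators. A literal with a bounded range is a positive Boolean combination, of constant size, of shifts of its arguments, so rules of types (1) and (2) define it. For unbounded ranges, use $\Fd_\varrho B\equiv\top\Un_\varrho B$ and, with $W=A\Un_{[1,\infty)}B$ and $k\geq1$,
\[
\Fb_{[k,\infty)}B\equiv\nx^k\Fb B,\qquad
A\Un B\equiv B\lor W,\qquad
A\Un_{[k,\infty)}B\equiv\nx^{k-1}W\land\textstyle\bigwedge_{0<j<k}\nx^jA.
\]
The extension of $W$ is the least solution of $W\leftarrow\nx B$ and $W\leftarrow\nx A\land\nx W$. Each literal $\Fb B$ receives a fresh name, defined by one rule of type (3). In the least model, this name holds exactly where $\Fb B$ does, so adding the companion rules does not change its extension. Every step preserves the least model on the propositions already present.
\end{proof}

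Encode $Y\subseteq\At\times\Z$ by the infinite word $(Y_0,Y_0)(Y_1,Y_{-1})(Y_2,Y_{-2})\cdots$. Call a nondeterministic B\"uchi automaton \emph{small} if its states have polynomially many bits and its initial states, accepting states, and transitions can be recognized in polynomial time. Nonemptiness of small automata is in \PSpace, since an accepting lasso can be guessed state by state. For $S\subseteq\At$, let $\cl(S)$ be the column at time $0$ of $\Gamma(\{A@0\mid A\in S\})$.

\begin{lemma}\label{lem:buchi}
The models of a simple program $\Gamma$ are recognized by a small automaton. Given $\Gamma$ and $S$, the set $\cl(S)$ is computable in polynomial space.
\end{lemma}

\begin{proof}
Rules of types (1) and (2) can be checked by remembering the previous letter. Suppose that $Y$ satisfies them. Then $Y$ satisfies $A\leftarrow\Fb B$ iff there are infinitely many $t\geq0$ with $A\in Y_t$ or $B\notin Y_t$. Necessity is clear. For sufficiency, if $B$ holds on $[t,\infty)$, then $A$ holds at some later time, and the companion rules carry $A$ back to $t$. The rules with $\Pb$ are symmetric. These polynomially many B\"uchi conditions are combined with a cyclic counter. Finally, $A\notin\cl(S)$ iff some model $Y$ has $S\subseteq Y_0$ and $A\notin Y_0$, which is a nonemptiness test.
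\end{proof}

\subsection{Upper Bounds in Proposition~\ref{prop:bounded}}

Take $\Gamma$ from Lemma~\ref{lem:simple}. Choose integers $a<b$ of polynomial length such that all finite endpoints of $\D$ and of the query $q@\iota$ lie strictly between them. Let $\Omega=\At\times[a,b]$. For $X\subseteq\pts(\D)$, the set $\Gamma(X)\cap\Omega$ tells us whether $X$ is consistent, through $F@a$. It also tells us whether $X$ derives the query: check $q$ on $\iota\cap[a,b]$, check $q^+@b$ if $\iota$ is unbounded above, and check $q^-@a$ if $\iota$ is unbounded below.

Call $Y\subseteq\Omega$ \emph{closed} if $Y_t=\cl(Y_t)$ for all $t\in[a,b]$, and $Y$ satisfies every instance of a rule of type (2) whose two times lie in $[a,b]$.

\begin{lemma}\label{lem:window}
For $X\subseteq\Omega$, the set $\Gamma(X)\cap\Omega$ is the least closed superset of $X$.
\end{lemma}

\begin{proof}
This set is closed because the rules are invariant under time shifts. Let $Y\supseteq X$ be closed. Extend $Y$ to $[b,\infty)$ by the least model generated by its column at $b$, and to $(-\infty,a]$ by the least model generated by its column at $a$. Since $Y$ is closed, the three pieces agree at $a$ and $b$.

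The extension satisfies the rules of types (1) and (2), as any two adjacent times lie in one piece. A rule $A\leftarrow\Fb B$ holds at every $t\geq b$, where it refers only to the right piece. If $t<b$ and $B$ holds on $[t,\infty)$, then $A$ holds at $b$, and hence at $t$ by the companion rules. The rules with $\Pb$ are symmetric. So the extension is a model containing $X$, and $\Gamma(X)\cap\Omega\subseteq Y$.
\end{proof}

We certify least models by the usual device of derivation ranks. A \emph{certificate} for $X$ is a closed set $Y\supseteq X$ with a map $\rho\colon Y\to\{0,\dots,|\Omega|\}$ such that each $A@t\in Y\setminus X$ satisfies one of the following:
\begin{itemize}
\item $A\in\cl(\{B\in Y_t\mid\rho(B@t)<\rho(A@t)\})$;
\item $A@t$ follows by a rule of type (2) from a point of $Y$ of smaller rank.
\end{itemize}
Numbering the stages in which the least closed superset of $X$ is built gives a certificate. Conversely, every certificate has $Y=\Gamma(X)\cap\Omega$. One inclusion is Lemma~\ref{lem:window}, and the other follows by induction on ranks.

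Ranks have polynomially many bits, and each condition on a certificate involves at most three consecutive columns. By Lemma~\ref{lem:buchi}, a nondeterministic polynomial-space machine that receives the columns of $X$ from left to right can therefore guess and verify a certificate. It thereby determines whether $X$ is consistent and whether $X$ derives the query. We call this a \emph{sweep}, and we use Savitch's theorem to remove nondeterminism.

\paragraph{Brave semantics}
As $\pts(\D)$ is finite, each consistent subset extends to a $p$-repair. So the query holds iff some consistent $X\subseteq\pts(\D)$ derives it. Guess $X$ during a sweep.

\paragraph{Intersection semantics}
A point $e\in\pts(\D)$ is missing from some $p$-repair iff there is a consistent $X\subseteq\pts(\D)$ such that $X\cup\{e\}$ is inconsistent. Indeed, a repair without $e$ is such an $X$, and a repair extending such an $X$ omits $e$. This condition is tested by guessing $X$ during two simultaneous sweeps. Membership in the intersection $I$ of all $p$-repairs is thus in \PSpace. Now sweep $I$, computing each column when it is needed.

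\paragraph{Recognition}
Let $X=\pts(\B)$ for the candidate $\B$, and first check normal form and $X\subseteq\pts(\D)$. By monotonicity, it then suffices to test the consistency of $X$ and of each set obtained by adding or removing one point of $\D$. These sweeps reuse the same space.

\paragraph{CQA and generation}
The table of $\cl$ can be computed in exponential time. By Lemma~\ref{lem:window}, so can $\Gamma(X)\cap\Omega$ for an explicitly given $X$. To refute CQA, guess $X\subseteq\pts(\D)$ and check that it is consistent, does not derive the query, and becomes inconsistent when any point of $\pts(\D)\setminus X$ is added. This is an \NExpTime{} procedure. Adding points greedily generates a $p$-repair in \ExpTime. If $\D$ is inconsistent, removing points greedily generates a $p$-conflict.\qed

\subsection{Upper Bounds in Proposition~\ref{prop:unbounded}}

Consider the following families of subsets $X$ of $\pts(\D)$:
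\begin{align*}
L_{\mn{con}}&=\{X\mid X\text{ is consistent}\},\\
L_{\mn{ext}}&=\{X\mid X\cup\{e\}\text{ is consistent for some }e\in\pts(\D)\setminus X\},\\
L_{\mn{no}}&=\{X\mid X\text{ does not derive }q@t\text{ for some }t\in\iota\}.
\end{align*}
Each is recognized by a small automaton. A binary counter, which stops once it exceeds the absolute values of all finite endpoints, provides the current columns of $\pts(\D)$ and membership in $\iota$. Using Lemma~\ref{lem:buchi}, the automaton guesses a model $Y\supseteq X$ of $\Gamma$. For $L_{\mn{con}}$, it checks that $F\notin Y_0$. For $L_{\mn{ext}}$, it also checks that $Y$ meets $\pts(\D)\setminus X$. For $L_{\mn{no}}$, it checks only that $Y$ omits $q@t$ for some $t\in\iota$.

By monotonicity, the $p$-repairs form the language $L=L_{\mn{con}}\setminus L_{\mn{ext}}$. Existence, brave semantics, and CQA semantics are decided by testing $L$, $L\setminus L_{\mn{no}}$, and $L\cap L_{\mn{no}}$ for emptiness. A B\"uchi automaton with $m$ states has a complement with $2^{O(m\log m)}$ states, whose transitions can be computed from those of the original automaton in space polynomial in $m$ \cite{KV01}. All three languages therefore have automata whose states take exponentially many bits. Guessing an accepting lasso decides their nonemptiness in \ExpSpace.\qed

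\subsection{Lower Bounds in Propositions~\ref{prop:bounded} and~\ref{prop:unbounded}}

Classical entailment over consistent bounded datasets is \PSpace-hard in data complexity; see \cite{WCKK20} and the proof of \cite[Proposition~11]{BBK25}. This gives the lower bounds in Proposition~\ref{prop:bounded}(1). The other lower bounds share one construction.

\paragraph{Tilings}
An instance consists of $n\geq1$ in unary, a finite set of square tiles with coloured sides, and a seed tile. Put $N=2^n$. A \emph{tiling of height $h$} fills $h$ rows of width $N$ so that adjacent sides match, the outer border is white, and the seed is in the top left corner. Deciding whether there is a tiling of height $N$ is \NExpTime-complete, and deciding whether there is one of any height is \ExpSpace-complete; see \cite{vEB97} and \cite[Theorems~3 and~5]{Sch19}.

We move the border condition into the tiles. Let $\Theta$ consist of the pairs $(\tau,S)$, where $\tau$ is a tile and the \emph{flags} $S$ are some of the sides on which $\tau$ is white. Let $H\subseteq\Theta^2$ contain the horizontally matching pairs that agree on the flags top and bottom. Let $V\subseteq\Theta^2$ contain the vertically matching pairs that agree on the flags left and right. An element is \emph{initial} if its tile is the seed and it has the flags top and left. It is \emph{final} if it has the flags bottom and right.

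A \emph{candidate of height $h$} is a word $u_0\cdots u_{hN-1}$ over $\Theta$ with an initial first letter, a final last letter, and $(u_t,u_{t+1})\in H$ whenever $N\nmid t+1$. It is a \emph{solution} if also $(u_t,u_{t+N})\in V$ whenever $t+N<hN$. In a solution, the flags spread from the two corners along all four borders, so it gives a tiling of height $h$. Conversely, a tiling gives a solution if we flag exactly its border sides. The infinite repetition of this solution satisfies $(u_t,u_{t+N})\in V$ for all $t\geq0$, since the top and bottom borders are both white.

\paragraph{The scaffold}
We describe the instance by a list of ground atoms. For constants $b_1,\dots,b_n$, it contains $\mn{Bit}(b_j)$, $\mn{Min}(b_1)$, $\mn{Max}(b_n)$, $\mn{Next}(b_j,b_{j+1})$, and $\mn{Less}(b_j,b_k)$ for $j<k$. Over $\Theta$, it describes $H$, $V$, inequality, and the initial and final elements by predicates $\mn{Hor}$, $\mn{Ver}$, $\mn{Neq}$, $\mn{Ini}$, and $\mn{Fin}$.

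A repair may delete any fact, so we link these atoms into a chain whose integrity the program can check. If the list has length $m$ and its $j$th atom is $R(\vec c\,)$, the \emph{scaffold} contains $R'(\vec c,e_{j-1},e_j)@\{0\}$, with fresh constants $e_0,\dots,e_m$. It also contains $\mn{First}(e_0)@\{0\}$ and $\mn{Last}(e_m)@\{0\}$. For each of the ten predicates $R$, the program $\Pi_0$ has the rules
\begin{gather*}
\Fb R(\vec x)\leftarrow R'(\vec x,y,z),\qquad \mn{Seen}(z)\leftarrow\mn{Seen}(y)\land R'(\vec x,y,z),\\
\mn{Seen}(y)\leftarrow\mn{First}(y),\qquad \mn{Full}\leftarrow\mn{Seen}(y)\land\mn{Last}(y).
\end{gather*}
The proposition $\mn{Full}$ can be derived only at time $0$, and it is derived there iff the whole scaffold is present. In that case, the listed atoms hold throughout $[0,\infty)$.

\paragraph{Counters}
For $c\in\{0,1\}$, the program $\Pi_0$ has a counter with trigger $K_c$. The atoms $Z_c(x)$ and $O_c(x)$ say that bit $x$ is zero or one, and $\mn{Low}_c$ marks the lowest zero bit:
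\begin{gather*}
Z_c(x)\leftarrow K_c\land\mn{Bit}(x),\qquad C_c(x)\leftarrow\mn{Min}(x),\qquad C_c(y)\leftarrow C_c(x)\land O_c(x)\land\mn{Next}(x,y),\\
\mn{Low}_c(x)\leftarrow C_c(x)\land Z_c(x),\qquad \mn{Top}_c\leftarrow C_c(x)\land O_c(x)\land\mn{Max}(x),\\
O_c(x)\leftarrow\pv\mn{Low}_c(x),\qquad Z_c(y)\leftarrow\pv\mn{Low}_c(x)\land\mn{Less}(y,x),\\
E(y)\leftarrow\pv\mn{Low}_c(x)\land\mn{Less}(x,y)\land\pv E(y)\qquad\text{for }E\in\{Z_c,O_c\}.
\end{gather*}
Suppose that the scaffold is present and that the trigger times are non-negative and at least $N$ apart. Induction on time shows that, for each trigger time $t$ and $0\leq j<N$, the $Z_c$- and $O_c$-atoms at $t+j$ spell $j$ in binary, and that no such atoms hold at other times. In particular, a $\mn{Low}_c$-atom holds exactly on the intervals $[t,t+N-2]$, and $\mn{Top}_c$ holds exactly at the times $t+N-1$.

We add $K_0\leftarrow\mn{Full}$ and $K_0\leftarrow\pv\mn{Top}_0$. By the same induction, $K_0$ then holds exactly at $0,N,2N,\dots$, so counter $0$ marks the rows. The trigger $K_1$ is a data proposition $M$, whose points we call \emph{markers}.

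\paragraph{Tests}
The other data predicates are $\mn{End}$ and $T$, where $T(u)@t$ places $u\in\Theta$ at time $t$. The remaining rules of $\Pi_0$ are
\begin{gather*}
\mn{Mem}(u)\leftarrow M\land T(u),\qquad\mn{Mem}(u)\leftarrow\pv\mn{Mem}(u)\land\pv\mn{Low}_1(x),\\
\bot\leftarrow T(u)\land T(v)\land\mn{Neq}(u,v),\qquad\bot\leftarrow M\land\pv\mn{Low}_1(x),\\
\bot\leftarrow\pv\mn{Top}_1\land\pv\mn{Mem}(u)\land T(v)\land\mn{Ver}(u,v),\\
\mn{Good}\leftarrow\mn{End}\land\mn{Top}_0\land T(u)\land\mn{Fin}(u),\qquad
\mn{Good}\leftarrow\mn{Top}_0\land T(u)\land\nx\mn{Good},\\
\mn{Good}\leftarrow\mn{Low}_0(x)\land T(u)\land\nx T(v)\land\mn{Hor}(u,v)\land\nx\mn{Good},\\
\mn{Done}\leftarrow K_0\land T(u)\land\mn{Ini}(u)\land\mn{Good}.
\end{gather*}
The program $\Pi_0$ does not depend on the tiling instance.

\begin{lemma}\label{lem:tests}
Let $X$ consist of the scaffold and of $T$-, $M$-, and $\mn{End}$-points at non-negative times. Then $X$ is consistent with $\Pi_0$ iff
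\begin{enumerate}
\item[(a)] each time $t$ carries at most one element $u_t\in\Theta$;
\item[(b)] distinct markers are at least $N$ apart; and
\item[(c)] there is no marker $M@t$ such that $u_t$ and $u_{t+N}$ exist and $(u_t,u_{t+N})\in V$.
\end{enumerate}
If (a) holds, then $X$ derives $\mn{Done}@s$ iff $s$ is a non-negative multiple of $N$ and, for some $\mn{End}@e\in X$, the letters $u_s,\dots,u_e$ all exist and form a candidate.
\end{lemma}

\begin{proof}
The first constraint expresses (a). A marker at $t$ on its own produces $\mn{Low}_1$-atoms on $[t,t+N-2]$. By monotonicity, a further marker in $[t+1,t+N-1]$ violates the second constraint. If (b) holds, then counter $1$ behaves as described above and the second constraint is satisfied. In this case, $\mn{Mem}(u)$ holds exactly on the intervals $[t,t+N-1]$ with $M@t,T(u)@t\in X$. The third constraint then expresses (c).

A derivation of $\mn{Good}@s$ starts from a final letter at the end $e$ of a row, with $\mn{End}@e\in X$, and proceeds backwards to $s$. It requires a letter at every time and checks $H$ within each row. The rule for $\mn{Done}$ adds that $s$ starts a row and that $u_s$ is initial.
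\end{proof}

\paragraph{Hardness of $p$-CQA for bounded datasets}
Let $\D_1$ consist of the scaffold and the facts
\[T(u)@[0,N^2-1]\ \ (u\in\Theta),\qquad M@[0,N^2-N-1],\qquad\mn{End}@\{N^2-1\},\qquad \mn{Guard}@\{0\}.\]
It is computable in polynomial time. Let $\Pi_1$ extend $\Pi_0$ by
\[\bot\leftarrow \mn{Guard}\land\mn{Full}\land\mn{Done},\qquad Q\leftarrow \mn{Guard},\qquad Q\leftarrow\Fd M.\]
We show that there is a tiling of height $N$ iff some $p$-repair does not entail $Q@\{0\}$.

($\Rightarrow$) Take a solution of height $N$. Let $R$ consist of the scaffold, the $\mn{End}$-point, and the points $T(u_t)@t$. It is consistent and does not entail $Q@\{0\}$. Adding a $T$-point violates (a), and adding a marker violates (c). Adding $\mn{Guard}@0$ violates the new constraint, because $R$ derives $\mn{Full}@0$ and $\mn{Done}@0$. So $R$ is a $p$-repair.

($\Leftarrow$) Let $R$ be a $p$-repair that does not entail $Q@\{0\}$. It contains neither $\mn{Guard}@0$ nor a marker. Since $R\cup\{\mn{Guard}@0\}$ is inconsistent, $R$ derives $\mn{Full}@0$ and $\mn{Done}@0$. Hence $R$ contains the scaffold, and $u_0\cdots u_{N^2-1}$ is a candidate by Lemma~\ref{lem:tests}. For $0\leq t<N^2-N$, the set $R\cup\{M@t\}$ is inconsistent, although it omits $\mn{Guard}@0$ and satisfies (a) and (b). It must violate (c), so $(u_t,u_{t+N})\in V$. The candidate is therefore a solution.

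This proves \coNExpTime-hardness and completes the proof of Proposition~\ref{prop:bounded}.\qed

\paragraph{Hardness of $p$-repair existence}
Let $\D_2$ consist of the scaffold and of facts stating that $M$, $\mn{End}$, $G$, and every $T(u)$ hold on $[0,\infty)$. Let $\Pi_2$ extend $\Pi_0$ by
\[\mn{Ok}\leftarrow\mn{Full}\land\Fb\Fd\mn{Done},\qquad\bot\leftarrow\Fb\Fd M,\qquad\bot\leftarrow\Fb G,\qquad\bot\leftarrow\mn{Ok}\land\Fd G.\]
The constraint $\bot\leftarrow\Fb G$ is the obstruction from \cite[Example~6]{BBK25}. We show that there is a tiling of some height iff $\D_2$ has a $p$-repair.

($\Rightarrow$) Let $u_0u_1\cdots$ be the infinite repetition of the solution obtained from a tiling. Let $R$ consist of the scaffold, all $\mn{End}$-points, and the points $T(u_t)@t$. It is consistent. It derives $\mn{Done}$ infinitely often, and hence derives $\mn{Ok}@0$. Adding a $T$-point violates (a), adding a marker violates (c), and adding a $G$-point violates the last constraint. So $R$ is a $p$-repair.

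($\Leftarrow$) Let $R$ be a $p$-repair. By $\bot\leftarrow\Fb G$, infinitely many $G$-points are missing from $R$, and this remains so when one of them is added. The enlarged set must therefore violate the last constraint. As $\mn{Ok}$ does not depend on $G$, the set $R$ derives $\mn{Ok}@0$. So it contains the scaffold and derives $\mn{Done}$ at arbitrarily late times.

By $\bot\leftarrow\Fb\Fd M$, the set $R$ has finitely many markers. Choose a time $s$, at least $N$ later than all of them, at which $\mn{Done}$ is derived. Let $u_s\cdots u_e$ be the candidate given by Lemma~\ref{lem:tests}. For $s\leq t\leq e-N$, the set $R\cup\{M@t\}$ is inconsistent, although it satisfies (a), (b), and the three new constraints. So it violates (c). Since $R$ satisfies (c), the violation is at $t$, and $(u_t,u_{t+N})\in V$. The candidate is therefore a solution.

Existence of a $p$-repair is thus \ExpSpace-hard. By Lemma~\ref{lem:switch} and closure of \ExpSpace{} under complement, so is query entailment under each of the three $p$-semantics. This completes the proof of Proposition~\ref{prop:unbounded}.\qed

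\end{document}
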